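\documentclass[final]{siamltex}
\usepackage{amssymb,amsfonts,amsmath}

\newcommand{\R}{{\mathbb R}}
\newcommand{\pr}{{\rm pr}\,}
\newcommand{\inn}{{\rm int}\,}

\title{THE EXACT NUMBER OF STEPS IN THE STEPWISE SYNTHESIS FOR ANALYTIC SYSTEMS OF DIMENSION AT LEAST THREE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synthesis problem is studied for real analytic systems $dx/dt=f(x,u)$ in $\R^n$, $n\ge3$. The control ranges over a closed convex set with nonempty interior and may enter nonlinearly. A stepwise synthesis is a finite list of positional controls, each locally Lipschitz outside its own target set, which are applied once, in a fixed order, and bring every point to the origin in finite time. We prove that if the system is $0$-controllable and the set $\{(x,u):f(x,u)=0\}$ has codimension at least $\kappa$, $2\le\kappa\le n$, then there is a stepwise synthesis with $n-\kappa+2$ steps. All its controls but the last are constant, and the last is smooth outside the origin. This bound is attained for all such $n$ and $\kappa$, while in codimension one a stepwise synthesis may fail to exist. If, in addition, the control set is bounded and the minimal time function is continuous, then the time of motion can be made at most $1+\varepsilon$ times the minimal one, for all initial points and with the same number of steps. In particular, among these $0$-controllable systems, two steps suffice for every single input system whose rest pairs form a curve, and $n$ steps suffice for every system affine in the control.
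\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{THE NUMBER OF STEPS IN THE STEPWISE SYNTHESIS}{THE NUMBER OF STEPS IN THE STEPWISE SYNTHESIS}

\section{Introduction}
A controllable nonlinear system need not have a continuous stabilizing positional control \cite{brockett,sussmann}. Korobov, Sklyar and Skoryk \cite{kss} proposed to apply several positional controls one after another, and called this a stepwise synthesis. They constructed it for systems reducible to the form
\begin{equation}\label{chains}
y_i^{(n_i)}=H_i\bigl(y_1,\ldots,y_1^{(n_1-1)},\ldots,y_k,\ldots,y_k^{(n_k-1)},u\bigr),\quad i=1,\ldots,k,
\end{equation}
under conditions on $H_i$ which allow one to stop the subsystems one at a time. This leads to two general questions. Which systems admit a stepwise synthesis? How many steps does it need?

We study these questions for the system
\begin{equation}\label{sys}
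\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\Omega\subset\R^m .
\end{equation}
Throughout the paper $\Omega$ is a closed convex set with nonempty interior $\Omega^\circ$, and $f$ is real analytic in a neighborhood of $\R^n\times\Omega$. Admissible controls are bounded measurable functions with values in $\Omega$. The system is {\it $0$-controllable} if every point $x$ can be steered to the origin in finite time; the infimum of these times is $T^*(x)$. Smooth means $C^\infty$.

\begin{definition}\label{def}
A stepwise synthesis with $N$ steps consists of closed sets
$$\R^n=S_0\supset S_1\supset\ldots\supset S_N=\{0\}$$
and locally Lipschitz controls $u_i:\R^n\setminus S_i\to\Omega$, $i=1,\ldots,N$, such that every solution of $\dot x=f(x,u_i(x))$ starting in $S_{i-1}\setminus S_i$ tends to a point of $S_i$ in finite time.
\end{definition}

Thus $u_1$ acts until the state comes to $S_1$, then $u_2$ acts until it comes to $S_2$, and so on. A step is skipped if its target has already been reached. We denote the total time of motion by $T(x)$. In \cite{kss} the sets $S_i$ are subspaces which the trajectory never leaves, and a single step may contain switchings. Here the trajectory of the $i$-th step may leave $S_{i-1}$, but switchings inside a step are forbidden, since we want to count them.

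The answer depends on the set of {\it rest pairs}
$$R=\{(x,u)\in\R^n\times\Omega^\circ:\ f(x,u)=0\}.$$
Like every analytic set, $R$ is a locally finite union of connected analytic manifolds. We write ${\rm codim}\,R\ge\kappa$ if all of them have dimension at most $n+m-\kappa$. Let $n\ge3$ and $2\le\kappa\le n$. We prove that {\it every $0$-controllable system with ${\rm codim}\,R\ge\kappa$ has a stepwise synthesis with $n-\kappa+2$ steps, and that for some such systems fewer steps are impossible}. For $\kappa=1$ there are $0$-controllable systems for which no finite number of steps is enough. If $\Omega$ is bounded and $T^*$ is continuous, the same $n-\kappa+2$ steps give $T\le(1+\varepsilon)T^*$ on the whole space. No canonical form or sign condition is assumed.

As an illustration, take the system
\begin{equation}\label{ex0}
\dot x_1=u,\qquad \dot x_2=x_3,\qquad \dot x_3=u^3,\qquad |u|\le1 .
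\end{equation}
Since $\dot x_1\dot x_3\ge0$, it violates Brockett's necessary condition for continuous stabilization. Nevertheless, one switching is enough. The control $u_1\equiv1$ acts for a time less than $\varepsilon$, until the state meets a certain closed set. Then one positional control, smooth for $x\ne0$, brings the state to the origin, and the whole motion takes at most $(1+\varepsilon)T^*(x)$.

The idea is as follows. The last control has to work only in a system of thin tubes which lead to the origin. We place the entrances of these tubes so densely that every short trajectory of the preceding controls meets one of them. The difficulty is that the tubes must be disjoint, although they leave no free passage to those trajectories. Controls cannot be averaged where tubes overlap, because $f$ is nonlinear in $u$. We therefore lay the long connecting trajectories first and place the entrances at random in the remaining space. Right behind each entrance we contract the tube to an arbitrarily thin one.

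Let us compare this with earlier general results. Sussmann \cite{sussmann} obtained a piecewise analytic synthesis for controllable analytic systems, and Ancona and Bressan \cite{ab1} obtained stabilizing patchy feedbacks. In \cite{ab2} patchy feedbacks steer a sublevel set of $T^*$ to the $\varepsilon$-neighborhood of the origin in time $T^*+\varepsilon$. These results give no bound, in terms of the dimension, on the number of pieces or of switchings. Prieur and Tr\'elat \cite{pt} obtained a semiglobal, nearly time optimal hybrid feedback with countably many modes for driftless analytic systems without singular minimizers. Montgomery and Sanfelice \cite{ms} stabilize a point of a compact manifold by switching between two smooth fields, in a setting where every vector field is available. Coron \cite{coron} obtained local finite time stabilization by continuous time-varying feedback.

Several of our tools come from earlier work. Making trajectories regular, and then putting them in general position so that open-loop controls can be read as a feedback, is an idea used in \cite{coron}; for the genericity of regular trajectories see also \cite{sontag}. Tubes around open-loop trajectories are used in \cite{ab1}. The contraction is a variant of the controllability function method \cite{korobov,ks}. The placing of the entrances is an elementary relative of the dense forests of \cite{sw}. The lower bound is a covering argument of Lusternik--Schnirelmann type. Our theorems assert existence and give no formula for the last control. The case $n\le2$ and robustness to noise are not treated.

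Sections~\ref{s2}--\ref{s4} contain the auxiliary statements. The main theorems are in Section~\ref{s5}. The examples of Section~\ref{s6} include those which prove exactness, and Section~\ref{s7} deals with a multi-link pendulum.

\section{Regular trajectories of the system}\label{s2}
In Sections~\ref{s2}--\ref{s4} we assume that $n\ge3$ and that (\ref{sys}) is $0$-controllable.

We use two classical facts. By Nagano's theorem \cite{nagano}, $\R^n$ is partitioned into maximal integral manifolds of the Lie algebra generated by the analytic fields $f(\cdot,c)$, $c\in\Omega$. An admissible trajectory stays in one such manifold. Hence there is only one, and the algebra has rank $n$ at every point. By analyticity in $c$, this remains true if $c$ ranges over any ball $\Omega'\subset\Omega^\circ$. In particular, $f(x,\cdot)\not\equiv0$ for each $x$. Under this rank condition, Krener's theorem \cite{krener} gives, for every $x$ and $\delta>0$, values $c_1,\ldots,c_n\in\Omega'$ and times $t_j>0$, $\sum t_j<\delta$, at which the map
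\begin{equation}\label{krener}
(t_1,\ldots,t_n)\mapsto e^{t_nf(\cdot,c_n)}\cdots e^{t_1f(\cdot,c_1)}x
\end{equation}
has rank $n$. Here $e^{tX}$ is the flow of $X$. The same holds for $-f$.

\subsection{Regular arcs}
An {\it arc} is a smooth solution $(x(t),u(t))$ of (\ref{sys}) on an interval $[a,b]$, $a<b$, along which $u\in\Omega^\circ$ and $f\ne0$. It is {\it regular} if no nonzero row vector function $\psi$ satisfies
\begin{equation}\label{adj}
\dot\psi=-\psi f_x,\qquad \psi f=0,\qquad \psi f_u=0\qquad\mbox{on }[a,b].
\end{equation}
Equivalently,
\begin{equation}\label{gram}
\det\int_a^b\Phi^{-1}(ff^*+f_uf_u^*)(\Phi^{-1})^*dt\ne0,
\end{equation}
where $\dot\Phi=f_x\Phi$, $\Phi(a)=I$, and $*$ denotes transposition. Regularity persists under small changes of the initial point and uniformly small changes of the control. An arc with a regular subarc is regular.

Let $v:\R^n\to\R^m$ be any smooth function. After a change of time an arc is a solution of
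\begin{equation}\label{ext}
dx/d\sigma=e^{w_0(\sigma)}f\bigl(x,v(x)+w(\sigma)\bigr),\qquad0\le\sigma\le1 .
\end{equation}
We call two arcs close if their initial points are close and their functions $(w_0,w)$ are close in $C^\infty[0,1]$. A covector which annihilates the derivatives of $x(1)$ along all variations of $(w_0,w)$ with compact support in $(0,1)$ gives a solution of (\ref{adj}). So the implicit function theorem yields the following property.

\smallskip
(M) {\it The two ends of a regular arc can be moved to any sufficiently close points by a variation of $(w_0,w)$ with compact support in $(0,1)$. This variation tends to zero in $C^\infty$ together with the displacement.}
\smallskip

\begin{lemma}\label{l-reg}
Every arc on $[a,b]$ can be made regular, keeping its initial point, by an arbitrarily $C^\infty$-small change of the control with compact support in $(a,b)$. The same is true with the final point kept instead.
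\end{lemma}

\begin{proof}
Take a small closed ball $\Omega'\subset\Omega^\circ$ centered at $u(a)$. Passing to an initial subarc, we may assume that $u$ takes values in $\Omega'$, and that all controls with values in $\Omega'$ give trajectories from $x(a)$ on $[a,b]$ along which $f\ne0$. Let $\bar u$ be the piecewise constant control from (\ref{krener}) with $x=x(a)$ and $\delta=b-a$, continued by $u$. Choose smooth controls with values in $\Omega'$ which equal $u$ near $a$ and $b$ and converge to $\bar u$ almost everywhere.

Suppose that none of them gives a regular arc. Then normalized solutions of (\ref{adj}) converge, along a subsequence, to a nonzero adjoint solution for $\bar u$ with $\psi f=0$. This covector annihilates all partial derivatives of (\ref{krener}), which is impossible. So one of these controls, $\tilde u$, gives a regular arc.

For the control $u+\lambda(\tilde u-u)$ the determinant (\ref{gram}) is analytic in $\lambda\in[0,1]$ and is nonzero at $\lambda=1$. Hence it is nonzero for all small $\lambda>0$. The second assertion follows by reversing time.
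\end{proof}

\subsection{Mapping of the system to a rectified form}
Fix analytic vector fields $X_1,\ldots,X_s$ on $\R^n$, none of which is identically zero. A {\it chart} is an open set with analytic coordinates $(\xi,z)\in\R\times\R^{n-1}$ and an analytic control $v(x)\in\Omega^\circ$ such that $f(x,v(x))=\partial/\partial\xi$ and

\smallskip
(C1) every segment $z={\rm const}$, with the control $v$, is a regular arc;

(C2) on no such segment is any $X_i$ everywhere proportional to $\partial/\partial\xi$.
\smallskip

\noindent We put $\pr(\xi,z)=z$. By (C2), every nonconstant trajectory of $X_i$ in a chart has a nonconstant projection.

\begin{lemma}\label{l-chart}
Every point $p\in\R^n$ lies in a chart.
\end{lemma}

\begin{proof}
Let $G$ be the set of pairs $(x,u)\in\R^n\times\Omega^\circ$ such that $f(x,u)$ and $X_i(x)$ are linearly independent for each $i$. By the rank condition, the fields $f(\cdot,c)$ cannot all be proportional to $X_i$ on an open set where $X_i\ne0$. By analyticity, $G$ is open and dense.

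Choose a linear form $\ell$ and a short arc from $p$ along which $\ell f>0$. Make it regular by Lemma~\ref{l-reg}. Using (M) and adding a small constant to the control, put its final pair $(x,u)$ in $G$. Then replace the control by a uniformly close polynomial $u(t)$, $0\le t\le b$. These properties persist.

Let $\theta$ be the inverse of the analytic function $t\mapsto\ell x(t)$, taken on a slightly larger interval. Near the arc put $v(x)=u(\theta(\ell x))$ and $Y(x)=f(x,v(x))$. The arc is a trajectory of $Y$. Hence all trajectories of $Y$ on $[0,b]$ which start near $p$ are regular and end in $G$. They are analytic on a slightly larger interval. If (\ref{adj}), or the identity $X_i\wedge Y=0$, held on a subinterval, it would hold on the whole interval. So it remains to rectify $Y$ near $p$.
\end{proof}

\subsection{Links}
Let $x_0\ne x_1$ be points of two given charts. A {\it link} from $x_0$ to $x_1$ is an arc with these ends which is regular on two disjoint closed subintervals, and for which $u(t)-v(x(t))$ vanishes with all derivatives at both ends. Here $v$ is the control of the chart at the corresponding end. For links we use in (\ref{ext}) a smooth function $v$ which agrees with these controls near $x_0$ and $x_1$. Then (M) turns links into links. Every segment $z={\rm const}$ of a chart is a link.

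Call a set $A\subset(\R^n)^k$ {\it thin} if it is covered by countably many smooth images of compact cubes of dimension less than $k(n-1)$. Since $n\ge3$, smooth curves in $\R^n$ and the diagonal of $(\R^n)^2$ are thin. An arc {\it avoids} $A$ if $(x(t_1),\ldots,x(t_k))\notin A$ for all interior moments $t_1<\ldots<t_k$.

\begin{lemma}\label{l-gp}
Every link can be approximated by links with the same ends which avoid a given countable family of thin sets.
\end{lemma}

\begin{proof}
Consider the functions $(w_0,w)$ which define links with the given ends. They form a relatively closed subset of an open set in a Fr\'echet space, hence a Baire space.

Regularity on a given subinterval $J$ is an open condition. To see that it is dense, take a link which is regular on disjoint closed intervals $J_1<J_2$. A sufficiently short interval $J'$ in the interior of $J$ lies strictly before $J_2$ or strictly after $J_1$. In the first case make the arc regular on $J'$ by Lemma~\ref{l-reg}, and cut off the resulting small change of $w$ between $J'$ and $J_2$. Then return to the old link by applying (M) on $J_2$; this does not affect $J'$. The second case is symmetric. Thus links regular on every subinterval are dense.

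Now let $A\subset(\R^n)^k$ be a smooth image of a compact cube of dimension $d<k(n-1)$, and let $I_1<\ldots<I_k$ be disjoint closed intervals in $(0,1)$. The condition
$$(x(\sigma_1),\ldots,x(\sigma_k))\notin A\quad\mbox{for all }\sigma_j\in I_j$$
is open, and it suffices to prove that it is dense. Take a link regular on every subinterval. Applying (M) on the $k+1$ complementary intervals, we can move the points $y_j=x(\min I_j)$ independently, keeping the ends of the link and the functions $(w_0,w)$ on each $I_j$. Every collection $(y_1,\ldots,y_k)$ which violates the condition is obtained from a point of $A$ by solving (\ref{ext}) backwards from some moments $\sigma_1,\ldots,\sigma_k$. These collections depend smoothly on $d+k<kn$ parameters, so they form a null set.
\end{proof}

A {\it route} is a concatenation of a link, an admissible trajectory of positive duration, and another link. The next lemma is the only place in the construction where the codimension of $R$ is used.

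\begin{lemma}\label{l-route}
Let ${\rm codim}\,R\ge2$. If the ends of a route are distinct, they can be joined by a link which lies in an arbitrarily small neighborhood of the route and has an arbitrarily close duration.
\end{lemma}

\begin{proof}
Let the middle part be defined on $[a,b]$. Approximate its control in $L^1$ by uniformly bounded smooth controls $\tilde u$ with values in $\Omega^\circ$ which join smoothly with the controls of the two links. Let $\beta$ be smooth, positive on $(a,b)$, and flat at $a$ and $b$. Consider the solution with $x(a)=y$ and $u=\tilde u+\beta c$, where $y$ is near the end of the first link and $c\in\R^m$ is small.

For each $t\in(a,b)$ the map $(y,c)\mapsto(x(t),u(t))$ is a local diffeomorphism. Therefore the triples $(t,y,c)$ with $(x(t),u(t))\in R$ form a countable union of manifolds of dimension at most $n+m-1$. So for almost every $(y,c)$ we have $f\ne0$ on $(a,b)$. At $a$ and $b$ this holds by continuity, if the approximation is close.

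Finally apply (M), with $v=0$, to move the inner ends of the two links to $y$ and $x(b)$. Their controls near the ends change only by a shift of time, and they remain regular. The concatenation is the required link.
\end{proof}

\section{Contraction of a tube by the controllability function method}\label{s3}
In a chart put $u=v(x)+w$. For small $w$ we have $\dot\xi>0$, and the system takes the form
$$dz/d\xi=g(\xi,z,w),\qquad g(\xi,z,0)=0 .$$
Put $B(\xi,z)=g_w(\xi,z,0)$. If $\zeta\ne0$, then $\zeta^*B(\cdot,z)$ does not vanish identically on any interval. Otherwise the constant covector $(0,\zeta^*)$ would solve (\ref{adj}), contrary to (C1). Below $U(z,r)$ and $\bar U(z,r)$ are the open and closed balls with center $z$ and radius $r$.

\begin{lemma}\label{l-tube}
Let a compact set $[a,b]\times Z_0$ lie in a chart. There are $C>1$ and $r_0>0$ with the following property. For all $z_0\in Z_0$, $0<r\le r_0$ and $\delta>0$ there is a smooth function $w(\xi,z)$, $|w|\le Cr$, with compact support in $(a,b)\times U(z_0,Cr)$, such that the control $v+w$ carries the disc $\{a\}\times\bar U(z_0,r)$ into the disc $\{b\}\times U(z_0,\delta)$ inside the tube $[a,b]\times U(z_0,Cr)$.
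\end{lemma}

It is essential that $C$ and $r_0$ do not depend on $\delta$.

\begin{proof}
Write $B(\xi)=B(\xi,z_0)$, $\tau=b-\xi$ and $y=z-z_0$. The positive constants $c_j$ below do not depend on $z_0$, $r$, $\delta$. By analyticity and compactness there is $k$ such that the Taylor polynomial of degree $k$ of $\zeta^*B$ at $b$ has norm bounded away from zero for $z_0\in Z_0$, $|\zeta|=1$. Put $\nu=2k+1$ and $\rho(\xi)=\beta(\xi)\tau^{3\nu}$, where $\beta$ is smooth, $0\le\beta\le1$, $\beta=0$ near $a$ and $\beta=1$ near $b$. Consider the matrix
$$W(\xi)=\int_\xi^b\rho(\eta)B(\eta)B^*(\eta)\,d\eta .$$
Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give $W\ge c_1\tau^{3\nu+2k+1}I$ for small $\tau$. Since $W$ is monotone, after decreasing $c_1$ we have
$$c_1\tau^{4\nu}I\le W(\xi)\le c_2\tau^{3\nu}I,\qquad a\le\xi<b .$$
Put $V=(W^{-1}y,y)$ and $w=-\rho B^*W^{-1}y$. Then
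$$|y|\le c_3\tau^{3\nu/2}V^{1/2},\qquad|W^{-1}y|\le c_3\tau^{-2\nu}V^{1/2},\qquad|w|\le c_3\tau^{\nu}V^{1/2}.$$
While $V$ is small, $|g-Bw|\le c_4(|y|+|w|)|w|\le c_5\tau^{2\nu}V$. Along the closed-loop system we obtain
$$\frac{dV}{d\xi}=-\rho|B^*W^{-1}y|^2+2(W^{-1}y,g-Bw)\le c_6V^{3/2}.$$
If $|y(a)|\le r$, then $V(a)\le c_7r^2$. For small $r_0$ it follows that $V\le2c_7r^2$ on $[a,b)$. Hence $y\to0$ uniformly as $\xi\to b$.

Multiply $w$ by a cut-off function of $V$, equal to $1$ for $V\le2c_7r^2$ and to $0$ for $V\ge3c_7r^2$. The above solutions do not change, and on the support of $w$ we have $|y|<Cr$ and $|w|\le Cr$ for a suitable $C$. Multiply also by a cut-off function of $\tau$, equal to $1$ for $\tau\ge\tau_1$ and to $0$ for $\tau\le\tau_1/2$. As $g$ is bounded, $|y(b)|\le|y(b-\tau_1)|+c_8\tau_1<\delta$ for small $\tau_1$.
\end{proof}

\section{Interception of a family of curves}\label{s4}
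The tube in Lemma~\ref{l-tube} is $C$ times wider than its entrance. The following lemma shows that the entrances of disjoint tubes can still meet all curves of a given family.

\begin{lemma}\label{l-forest}
Let $A\subset\R^k$ be compact, let $\gamma:A\times[0,1]\to\R^d$ be Lipschitz, and let $O\subset\R^d$ be open. Suppose that each curve $\gamma(a,\cdot)$ has a nonconstant piece in $O$. Then for every $C>1$ and all small $r>0$ there is a finite set $\Lambda$ such that the balls $\bar U(p,Cr)$, $p\in\Lambda$, are disjoint and lie in $O$, and every curve meets one of the balls $U(p,r)$.
\end{lemma}

\begin{proof}
By compactness there is $\eta>0$ such that each curve has a piece of diameter at least $\eta$ whose $\eta$-neighborhood lies in $O$. Take a Poisson point process of intensity $r^{-d}$. Let $\Lambda$ consist of those of its points $p$ which are within distance $r$ of some curve, satisfy $\bar U(p,Cr)\subset O$, and have no other point of the process in $\bar U(p,2Cr)$.

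On the chosen piece of a curve take $\lfloor\eta/(7Cr)\rfloor$ points at mutual distances at least $7Cr$. For each such point $x$ consider the event that $\bar U(x,3Cr)$ contains exactly one point of the process and that this point lies in $U(x,r/2)$. These events are independent, and their probability $\alpha>0$ does not depend on $r$. For small $r$, each of them gives a point of $\Lambda$ in $U(x,r/2)$. So the curve misses all balls $U(p,r/2)$ with probability at most $(1-\alpha)^{\lfloor\eta/(7Cr)\rfloor}$.

There are $O(r^{-k})$ curves such that every curve of the family is uniformly within $r/2$ of one of them. For small $r$, with positive probability each of these curves meets some ball $U(p,r/2)$.
\end{proof}

The second lemma will be used near the common zeros of the fields $X_i$.

\begin{lemma}\label{l-shape}
Let $h$ be a smooth function in a chart. For almost every polynomial $\phi(z)$ of degree at most $n$, the set $\{h(\xi,z)+\phi(z)=0\}$ contains no nonconstant piece of a trajectory of any $X_i$.
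\end{lemma}

\begin{proof}
Such a piece has a nonconstant projection. So it contains points $e^{t_jX_i}y$, $j=0,\ldots,n$, with rational $t_j$ and distinct projections. Fix $i$ and the $t_j$. The points $y$ for which these projections are defined and distinct form an open set. For each such $y$ the $n+1$ equations $h+\phi=0$ are independent affine conditions on $\phi$, because polynomials of degree at most $n$ interpolate arbitrary values at $n+1$ distinct points. The pairs $(y,\phi)$ which satisfy them form a manifold of codimension $n+1$. Its projection to the space of polynomials is a null set.
\end{proof}

\section{Main result}\label{s5}
We first show that all controls but the last can be prescribed almost arbitrarily.

\begin{theorem}\label{t1}
Let $n\ge3$, let the system (\ref{sys}) be $0$-controllable, and let ${\rm codim}\,R\ge2$. Let $u_1,\ldots,u_s:\R^n\to\Omega$ be analytic controls such that the common zeros of the fields $X_i(x)=f(x,u_i(x))$ are isolated. Let $\varepsilon>0$.

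{\rm(A)} There is a stepwise synthesis with $s+1$ steps whose first $s$ controls are $u_1,\ldots,u_s$ and whose last control is smooth on $\R^n\setminus\{0\}$. Its first $s$ steps together take a time less than $\varepsilon$.

{\rm(B)} If $\Omega$ is bounded and $T^*$ is continuous, this synthesis can be chosen so that
$$T(x)\le(1+\varepsilon)T^*(x)\qquad\mbox{for all }x\in\R^n .$$
\end{theorem}

\begin{proof}
We prove both assertions together and refer to them as cases (A) and (B). A field $X_i\equiv0$ can be omitted by putting $S_i=S_{i-1}$, so we assume that there is none. Put
$$M=\R^n\setminus\{0\},\qquad\omega(x)=\min\{|x|,1/|x|\},\qquad\omega(0)=0 .$$
The function $\omega$ is $1$-Lipschitz, and the sets $\{\omega\ge c\}$, $c>0$, are compact and exhaust $M$. Local finiteness always refers to $M$.

Fix $0<\mu<1/100$. Call a set {\it small} if any two of its points satisfy $|x-y|<\mu\omega(x)$ and, in case (B), also $|T^*(x)-T^*(y)|<\mu\omega(x)$. Call a trajectory {\it short} if it is small and its duration is less than $\mu\omega(x)$ for each of its points $x$.

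Choose a smooth function $\tau>0$ on $M$ such that all trajectories $e^{tX_i}y$, $0\le t\le2\tau(y)$, are short. The sets
$$F_i=\{y\in M:\ |X_i(y)|=\max_j|X_j(y)|\}$$
are closed in $M$ and cover it. A {\it test curve} of index $i$ is a curve $e^{tX_i}y$, $0\le t\le\tau(y)$, with $y\in F_i$. It is constant only if $y$ is a common zero. The test curves which meet a compact subset of $M$ form a compact family.

Let $P$ be the set of common zeros in $M$. In case (A) we enlarge $P$ as follows. By (\ref{krener}), some open set is reachable from the origin. A control which steers a point of this set to the origin maps a neighborhood of that point onto a neighborhood $V_0$ of the origin. Thus every point of $V_0$ is reachable from the origin, and hence from every point of $\R^n$. Take a chart at the origin. On its segment arriving at the origin take consecutive points $p_1,p_2,\ldots\in V_0$ with $0<|p_k|\le2^{-k}$, and add them to $P$. In both cases $P$ has no accumulation points in $M$.

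\smallskip
{\it Stage 1. Boxes.} A {\it box} is a small compact set $Q=[\xi_0,\xi_4]\times Z$ in a chart, such that $2(\xi_4-\xi_0)<\mu\omega$ on $Q$. It is equipped with numbers $\xi_0<\xi_1<\xi_2<\xi_3<\xi_4$ and a compact {\it core} $K\subset(\xi_0,\xi_1)\times\inn Z$. We construct a locally finite family of disjoint boxes such that every test curve meets a core, and every $p\in P$ lies in the interior of the core of its own box. We call $p$ the {\it center} of that box. During the construction we preserve the property

\smallskip
($*$) each test curve either meets the interior of a core or has a point outside all the boxes chosen so far.
\smallskip

Surround the points of $P$ by disjoint closed balls in $M$ which form a locally finite family. For $p\in P$ take a chart in which $p=(0,0)$; for the points $p_k$ use the chart at the origin with shifted coordinates. Choose a small $a>0$. Then choose a small polynomial $\phi$ which satisfies Lemma~\ref{l-shape} for the functions $\xi+a$, $\xi-a$ and $|z|^2-a^2$. Take $\xi+\phi(z)$ as the new coordinate $\xi$, and put
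$$\xi_0=-a,\qquad\xi_1=a,\qquad Z=\{z:\ |z|\le2a,\ |z|^2+\phi(z)\le a^2\}.$$
The set $[\xi_0,\xi_1]\times Z$ contains $p$ in its interior. Its boundary contains no nonconstant test curve, since some piece of such a curve would lie in one of the three closed sets from Lemma~\ref{l-shape}. So every test curve which meets the ball has a point in the interior of this set or a point outside it. By compactness we can take $K$ so large, and $\xi_4>\xi_1$ so close to $\xi_1$, that $p\in\inn K$ and each of these curves has a point in $\inn K$ or outside $Q$. The numbers $\xi_2,\xi_3$ are arbitrary. A curve contained in the union of the boxes lies in one of them, so ($*$) holds.

Next take a locally finite cover of $M$ by compact sets $M_j$, $j\ge1$. Take also a locally finite family of open sets $O_j$, with compact closures in $M$, such that $O_j$ contains all test curves starting in $M_j$. We add boxes for $j=1,2,\ldots$ in turn. The closure of $O_j$ is covered by finitely many charts. Hence there is $C>1$ such that, for small $r$ and all $p\in O_j$, the ball $U(p,Cr)$ contains a box whose core contains $U(p,r)$.

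The test curves which start in $M_j$ and meet the interior of no core form a compact family of nonconstant curves. By ($*$), Lemma~\ref{l-forest} applies to it, with $O$ equal to $O_j$ minus the boxes already chosen. Put a new box in each of the resulting balls. To check ($*$), consider the test curves which meet the closure of $O_j$ and the interior of no old core. By compactness, there is $\eta>0$ such that each has a piece of diameter at least $\eta$ outside the old boxes. If $2Cr<\eta$, the new disjoint boxes cannot cover such a piece. This completes the construction.

For each box fix a compact neighborhood $Z_0\subset\inn Z$ of $\pr K$. Fix $t_Q>0$ such that
$$e^{tX_i}K\subset(\xi_0,\xi_1)\times\inn Z_0\quad\mbox{for }0\le t\le t_Q\mbox{ and all }i,$$
and $t_Q\le\tau(y)$ for the initial point $y$ of every test curve meeting $K$. Let $C_Q$ be a constant from Lemma~\ref{l-tube} valid for both $[\xi_1,\xi_2]\times Z_0$ and $[\xi_3,\xi_4]\times Z_0$. All radii $r$ in $Q$ will be so small that this lemma applies and that $|w|\le C_Qr$ implies $v+w\in\Omega^\circ$ and $\dot\xi>1/2$ on $Q$.

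\smallskip
{\it Stage 2. Hubs.} A {\it collector} in $Q$ is a link which goes from the level $\xi_2$ to the level $\xi_3$ inside $[\xi_2,\xi_3]\times\inn Z$ with $\dot\xi>1/2$. Each segment $[\xi_2,\xi_3]\times\{z\}$, $z\in Z_0$, is a collector. By (M) and compactness there are finitely many points $z_q\in Z_0$ such that every point of $\{\xi_2\}\times Z_0$ is joined by a collector to one of the points $(\xi_3,z_q)$. If $Q$ has a center $p$, we include $\pr p$ among the $z_q$. The segment
$$q=[\xi_3,\xi_4]\times\{z_q\},\quad\mbox{with ends }q^-=(\xi_3,z_q),\ q^+=(\xi_4,z_q),$$
is called a {\it hub}. In a box with center $p$, the hub with $z_q=\pr p$ is called {\it central}, and we put $L_Q=[\xi_0,\xi_3]\times\{\pr p\}$. The hubs form a locally finite family.

From any $y\in M$ one can follow a test curve to a core, then move with the control $v$ to the level $\xi_2$, and then follow a collector. This proves the following.

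\smallskip
(H) Every $y\in M$ is joined to some $q^-$ by an admissible trajectory which ends with a link. Continued along $q$ to $q^+$, it consists of at most two short trajectories.

\smallskip
{\it Stage 3. Routes.} To each hub $q$ we assign a hub $q'\ne q$, its {\it successor}, and a route from $q^+$ to $q'^-$. Every route begins with a short segment of the chart of $q$.

In case (A) let $q_k$ be the central hub of the box of $p_k$. Its successor is $q_{k+1}$, and its route is the segment from $q_k^+$ to $q_{k+1}^-$ in the chart at the origin. These routes tend to the origin and have finite total duration. For any other hub $q$, continue the initial segment by an admissible trajectory to $p_1$. If $4\omega(q^+)\ge\omega(p_1)$, go on along the segment to $q_1^-$ and put $q'=q_1$. There are finitely many such hubs. Otherwise stop at the first point where $\omega=4\omega(q^+)$, and use (H) from there to define $q'$ and finish the route. Then $\omega(q'^+)\ge2\omega(q^+)$, and $\omega\le5\omega(q^+)$ along the route. Hence the routes form a locally finite family, and every chain of successors comes to some $q_k$.

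In case (B) let $y_0$ be the end of the initial segment. Follow a trajectory from $y_0$ to the origin of duration less than $T^*(y_0)+\mu\omega(q^+)$. Stop at the first point $y_1$ with $|y_1|=|q^+|/4$, and use (H) from there. The motion from $y_0$ to $y_1$ takes at most $T^*(y_0)-T^*(y_1)+\mu\omega(q^+)$, and $\omega(y_1)\le4\omega(q^+)$. Therefore the duration $T_q$ of the route satisfies
\begin{equation}\label{route}
T_q\le T^*(q^+)-T^*(q'^+)+30\mu\omega(q^+),\qquad\mbox{and}\quad|q'^+|\le|q^+|/2 .
\end{equation}
The route lies in $\{|x|\ge|q^+|/5\}$. If $q^+\to0$, then $T_q\to0$, and the route tends to the origin because $f$ is bounded for $|x|\le1$. So the routes again form a locally finite family.

\smallskip
{\it Stage 4. Trunks.} By Lemma~\ref{l-route}, replace each route by a link, called the {\it trunk} of $q$. All approximations of a route, here and in Stage 6, are taken so close that they lie in its $\mu\omega(q^+)$-neighborhood and last less than $\mu\omega(q^+)$ longer. These neighborhoods still form a locally finite family.

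By Lemma~\ref{l-gp} we may assume that the trunks avoid the origin, the hubs and the segments $L_Q$. A trunk arrives at $q^-$ from the side $\xi<\xi_3$ and leaves $q^+$ to the side $\xi>\xi_4$, both transversally. Only finitely many trunks meet a box. So there are radii $r_q>0$ for which the {\it hub tubes}
$$[\xi_3,\xi_4]\times\bar U(z_q,C_Qr_q)\subset Q$$
are disjoint and meet the trunks only at the ends of the trunks. Call $\Delta_q=\{\xi_3\}\times U(z_q,r_q)$ the {\it entrance} of $q$. The last property persists under small perturbations of a trunk which keep its initial point and keep its final point in the entrance.

Using (M), move the final points of the trunks to distinct points of the entrances, different from their centers. Then apply Lemma~\ref{l-gp} to the trunks one after another. We make each of them avoid the origin, the segments $L_Q$, the preceding trunks, the diagonal of $(\R^n)^2$, and all sets
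\begin{equation}\label{four}
\bigl\{(x^1,\ldots,x^4)\in Q^4:\ \pr x^j=\pr e^{t_jX_i}y,\ j=1,\ldots,4,\ \mbox{for some }y\in K\bigr\}.
\end{equation}
Here $Q$ is any box, $i\le s$, and $t_1,\ldots,t_4\in[0,t_Q]$ are rational. The set (\ref{four}) is thin, since it depends on $n+4<4(n-1)$ parameters. Now the trunks are disjoint embedded curves in $M$ which miss all $L_Q$. Denote their union by $\Gamma$.

\smallskip
{\it Stage 5. Traps.} Fix a box $Q$. If it has no center, put $D=\emptyset$. Otherwise let $q$ be its central hub. For $z\in Z_0\setminus U(z_q,r_q)$, property (M) and Lemma~\ref{l-gp} give a collector from $(\xi_2,z)$ to some entrance which is disjoint from $L_Q$. By (M) and compactness, these collectors can be chosen at a distance from $L_Q$ bounded below by a positive number. Put
$$D=\{z:\ |z-z_q|\le2a,\ |z-z_q|^2+\phi(z)\le a^2\},$$
with a new small $a>0$ and a small polynomial $\phi$ given by Lemma~\ref{l-shape} for $h=|z-z_q|^2-a^2$. Then $z_q\in\inn D$ and $D\subset U(z_q,r_q)$. The {\it cylinder} $[\xi_0,\xi_3]\times D$ misses $\Gamma$ and all these collectors, and no nonconstant trajectory of $X_i$ projects into $\partial D$. For $z\in U(z_q,r_q)\setminus D$ use the straight segment as a collector. Thus, in every box, each point $(\xi_2,z)$ with $z\in Z_0\setminus D$ is joined to an entrance by a collector which misses the cylinder.

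Let $K_i$ be the compact set of points of $K$ which lie on test curves of index $i$. The field $X_i$ can vanish on $K_i$ only at the center. Consider those curves
\begin{equation}\label{proj}
t\mapsto\pr e^{tX_i}y,\qquad0\le t\le t_Q,\quad y\in K_i,\quad i=1,\ldots,s,
\end{equation}
which do not meet $\inn D$. They form a compact family, and all their pieces are nonconstant. None of them lies in $\partial D$, so each has a piece outside $D$. This piece takes infinitely many values at rational moments. If all these values belonged to $\pr(\Gamma\cap Q)$, then four of them would be projections of interior points of one trunk, which is excluded by (\ref{four}). Hence each curve has a piece in the open set
$$O=\inn Z_0\setminus\bigl(D\cup\pr(\Gamma\cap Q)\bigr).$$
Apply Lemma~\ref{l-forest} with this $O$ and $C=C_Q$. We obtain a radius $r$, a finite set $\Lambda$, and disjoint {\it trap tubes}
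$$[\xi_0,\xi_2]\times\bar U(z,C_Qr),\qquad z\in\Lambda,$$
which miss $\Gamma$ and the cylinder. Put
$$S_Q=[\xi_0,\xi_1]\times\Bigl(D\cup\bigcup_{z\in\Lambda}\bar U(z,r)\Bigr).$$
Every curve (\ref{proj}) meets $\pr S_Q$. Consequently every test curve meeting $K$, continued for the time $t_Q$, meets $S_Q$.

For each $z\in\Lambda$ choose one collector from $(\xi_2,z)$ to an entrance which misses the cylinder. By (M) and Lemma~\ref{l-gp} we make these finitely many collectors, including their ends, disjoint from each other and from $\Gamma$. Since $\xi$ increases along them, they are embedded and meet the tubes only at their ends.

\smallskip
{\it Stage 6. The last control.} Let $E$ be the union of all tubes, cylinders, trunks and chosen collectors. This union is locally finite, so $E$ is closed in $M$. Define a control on $E$ as follows. On a tube or a cylinder it is the control $v$ of the box, and on a link it is the control of that link.

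Near each point of $E$ this function has a smooth extension with values in $\Omega^\circ$. At interior points of links this holds because the links are embedded and meet nothing else there. At points of tubes and cylinders other than the ends of links, $v$ is an extension. Near an end of a link, $E$ consists of a tube on one side of a level $\xi={\rm const}$ and of this link on the other side. Along the link, $u-v(x)$ is a smooth function of $\xi$ which is flat at this level. Extend it by zero and add $v(x)$.

Since $\Omega^\circ$ is convex, a partition of unity gives a smooth extension $\bar u:M\to\Omega^\circ$. All the links in $E$ are trajectories of $\dot x=f(x,\bar u(x))$.

Exactly one link leaves each tube. It starts at the center of the final face and goes to an entrance. It is transversal to both faces and meets no tube in between. By continuous dependence, for each tube there is $\delta>0$ with the following property. All trajectories of $\bar u$ which start in the central disc of radius $\delta$ on its final face follow the link as closely as required, meet no tube on the way, and arrive at the same entrance.

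For each tube take the function $w$ from Lemma~\ref{l-tube} with this $\delta$. We use the interval $[\xi_1,\xi_2]$ and the radius $r$ for a trap tube, and the interval $[\xi_3,\xi_4]$ and the radius $r_q$ for a hub tube. Let $u_{s+1}$ be the sum of $\bar u$ and all these functions. Their supports lie in the interiors of disjoint tubes. Hence $u_{s+1}:M\to\Omega^\circ$ is smooth, and the motion between the tubes is not changed.

\smallskip
{\it Stage 7. The synthesis.} Put
$$S_{s+1}=\{0\},\qquad S_s=\{0\}\cup\bigcup_QS_Q,\qquad S_i=S_s\cup F_{i+1}\cup\ldots\cup F_s\quad(0\le i<s).$$
These sets are closed and nested, and $S_0=\R^n$. For $i\le s$, a point $y\in S_{i-1}\setminus S_i$ lies in $F_i$. By Stages 1 and 5, the trajectory of $X_i$ from $y$ meets $S_s\subset S_i$ within the time $2\tau(y)$. So each of the first $s$ steps is short, and together they last less than $s\mu$.

Let the last step start at a point of $S_Q$. The trajectory either passes along the cylinder, or is contracted in a trap tube and follows a collector. In both cases it comes, inside $Q$ and with $\dot\xi>1/2$, to the entrance of a hub $h_0$ of $Q$. It is contracted in the tube of $h_0$, follows the trunk to the entrance of $h_1=h_0'$, then goes to the entrance of $h_2=h_1'$, and so on. The time between the entrances of $h_k$ and $h_{k+1}$ exceeds the duration of the route by at most $2\mu\omega(h_k^+)$.

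In case (A) the sequence $h_k$ is eventually a tail of the sequence $q_k$. So the total time is finite and the trajectory tends to the origin. Taking $s\mu<\varepsilon$ proves (A).

In case (B) the trajectory also tends to the origin, by Stage 3. Since $|h_{k+1}^+|\le|h_k^+|/2$, we have $\sum_k\omega(h_k^+)\le4\min\{|h_0^+|,1\}$. Summing (\ref{route}), we see that the motion from the entrance of $h_0$ takes at most
$$T^*(h_0^+)+128\mu\min\{|h_0^+|,1\}.$$
The initial point $x$ is separated from $h_0^+$ by at most $s$ short trajectories and one box. Hence
$$T(x)\le T^*(x)+c_s\mu\min\{|x|,1\},$$
where $c_s$ depends only on $s$. Finally, $\min\{|x|,1\}\le\bar fT^*(x)$, where $\bar f$ is the maximum of $|f|$ for $|x|\le1$, $u\in\Omega$. Taking $\mu$ so that $s\mu<\varepsilon$ and $c_s\bar f\mu\le\varepsilon$ proves (B).
\end{proof}

In case (B) the synthesis is also stable. Indeed, $T(x)\to0$ as $x\to0$ and the velocity is bounded near the origin, so a trajectory which starts near the origin stays near it until it arrives.

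\begin{theorem}\label{t2}
Let $n\ge3$ and $2\le\kappa\le n$.

{\rm(i)} Every $0$-controllable system (\ref{sys}) with ${\rm codim}\,R\ge\kappa$ has a stepwise synthesis with $n-\kappa+2$ steps, in which all controls but the last are constant and the last is smooth outside the origin. If $\Omega$ is bounded and $T^*$ is continuous, then for every $\varepsilon>0$ it can be chosen with $T\le(1+\varepsilon)T^*$.

{\rm(ii)} There is a $0$-controllable polynomial system with $\Omega=[-1,1]$ and ${\rm codim}\,R=\kappa$ which has no stepwise synthesis with fewer steps.

{\rm(iii)} There is a $0$-controllable analytic system in $\R^n$ with $\Omega=[-1,1]$ and ${\rm codim}\,R=1$ which has no stepwise synthesis at all.
\end{theorem}

\begin{proof}
Apply Sard's theorem to the projection of $R$ to $\Omega^\circ$. It gives $c_1\in\Omega^\circ$ such that the analytic set $A_1=\{x:f(x,c_1)=0\}$ has dimension at most $n-\kappa$. Given $A_j$, decompose it into countably many connected analytic manifolds and choose a point in each. Since $f(x,\cdot)\not\equiv0$ for all $x$, there is $c_{j+1}\in\Omega^\circ$ such that $f(\cdot,c_{j+1})$ vanishes at none of these points. Then the set $A_{j+1}=\{x\in A_j:f(x,c_{j+1})=0\}$ is empty or has smaller dimension than $A_j$. For $s=n-\kappa+1$ the set $A_s$ is discrete, and (i) follows from Theorem~\ref{t1} with $u_j\equiv c_j$. Assertions (ii) and (iii) are proved in Subsections~\ref{e1} and~\ref{e2}.
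\end{proof}

\begin{corollary}
Let $n\ge3$ and let the system (\ref{sys}) be $0$-controllable. It has a stepwise synthesis, with the properties listed in Theorem~\ref{t2}\,{\rm(i)}, which consists of

{\rm(a)} two steps if $\dim R\le m$, in particular if $m=1$ and $R$ is a curve;

{\rm(b)} $n$ steps if $f$ is affine in $u$;

{\rm(c)} $k+1$ steps if the system has the form (\ref{chains}) and $n=n_1+\ldots+n_k>k$.
\end{corollary}

\begin{proof}
In (a) take $\kappa=n$. In (b) suppose that $R$ contains a hypersurface. Each fiber of $R$ over $\R^n$ lies in a proper affine subspace of $\R^m$. Hence $f(x,\cdot)$ vanishes on a hyperplane for all $x$ in an open set. On this set all fields $f(\cdot,c)$ are collinear, contrary to the rank condition. So we can take $\kappa=2$. In (c) all derivatives of the $y_i$ vanish on $R$. Thus $R$ is a proper analytic subset of $L\times\Omega^\circ$, where $L$ is a $k$-dimensional subspace, and we can take $\kappa=n-k+1$.
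\end{proof}

\section{Examples}\label{s6}
In the first two examples, for every $x$ and every row vector $\psi\ne0$ the function $\psi f(x,\cdot)$ takes both signs. Thus the origin is an interior point of the convex hull of $f(x,\Omega)$. By the classical first order condition of local controllability, each point can be joined in both directions to all nearby points. Since $\R^n$ is connected, both systems are $0$-controllable.

\subsection{Exactness of the bound}\label{e1}
Put $k=n-\kappa+1$, and let $P_1,\ldots,P_n$ be the Legendre polynomials of degrees $1,\ldots,n$. Consider the system
$$\dot x_i=\Bigl(\prod_{j=1}^k(x_j-2-u)^2+\sum_{j=k+1}^nx_j^2\Bigr)P_i(u),\qquad i=1,\ldots,n,\quad|u|\le1 .$$
The $P_i$ are linearly independent and have zero mean on $[-1,1]$. For fixed $x$ the common factor is positive for all but finitely many $u$. So the sign condition above holds. Since $P_1$ and $P_2$ have no common zero, $f=0$ exactly when $x_{k+1}=\ldots=x_n=0$ and $x_j=2+u$ for some $j\le k$. Hence ${\rm codim}\,R=\kappa$.

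Suppose that there is a stepwise synthesis with $N\le k$ steps. By uniqueness of solutions, $f(x,u_i(x))\ne0$ on $S_{i-1}\setminus S_i$. So the open sets
$$O_i=\{x\notin S_i:\ f(x,u_i(x))\ne0\},\qquad i=1,\ldots,N,$$
cover the cube $I=[1,3]^k\times\{0\}$. Choose closed sets $I_i\subset I\cap O_i$ which still cover $I$. Extend $u_i$ from $I_i$ to a continuous function $\tilde u_i:I\to[-1,1]$, and put $\tilde u_i=0$ for $N<i\le k$. By Brouwer's theorem there is $x\in I$ with
$$x_i=2+\tilde u_i(x),\qquad i=1,\ldots,k .$$
This point lies in some $I_i$, and then $f(x,u_i(x))=0$. The contradiction shows that $N\ge k+1=n-\kappa+2$.

\subsection{Codimension one}\label{e2}
The following system is a modification of the example with odd powers of the control in \cite{kss}:
$$\dot x_1=u\cos x_1+\tfrac12u^3,\qquad\dot x_i=u^{2i+1},\quad i=2,\ldots,n,\qquad|u|\le1 .$$
For each $x$ the right-hand sides are linearly independent odd polynomials in $u$, so the sign condition holds. Here $R=\{u=0\}$.

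During one step the control cannot vanish, since otherwise the solution would be constant. So it keeps its sign. If $u>0$, then $\dot x_1>0$ on the hyperplanes $x_1\in2\pi{\mathbb Z}$. If $u<0$, then $\dot x_1>0$ on the hyperplanes $x_1\in\pi+2\pi{\mathbb Z}$. Therefore one step decreases $x_1$ by at most $2\pi$, and no finite number of steps serves all initial points.

\subsection{The system from the introduction}
Consider (\ref{ex0}). The convex hull of the curve $(u,u^3)$, $|u|\le1$, contains a neighborhood of zero. The state enters linearly, so by Lyapunov's convexity theorem the function $T^*$ does not change when the curve is replaced by its hull. The resulting linear system is controllable and has a nilpotent matrix. Hence $T^*$ is finite and continuous. The set $R=\{x_3=u=0\}$ has codimension two, and the control $u_1\equiv1$ has no rest points. Theorem~\ref{t1} with $s=1$ gives the synthesis described in the introduction.

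\subsection{Driftless systems}
Consider $\dot x=\sum_{j=1}^mu^jb_j(x)$, $|u|\le1$, $n\ge3$. Suppose that the $b_j$ are analytic, that their Lie algebra has rank $n$ everywhere, and that $b_1$ has only isolated zeros. Then $T^*$ is the sub-Riemannian distance to the origin, which is finite and continuous. The system is affine, so ${\rm codim}\,R\ge2$. By Theorem~\ref{t1}, a short motion along $b_1$, followed by one positional control smooth outside the origin, brings every point to the origin in time at most $(1+\varepsilon)T^*(x)$. Singular minimizers, which are excluded in \cite{pt}, are allowed here.

\section{Stoppage of a multi-link pendulum}\label{s7}
Let $y\in\R^k$, $k\ge2$, be the angles between the links of a plane pendulum and the vertical, and let $\ddot y=h(y,\dot y)$ be the equations of its free motion. The function $h$ is analytic. The rest points are given by $\dot y=0$ and $\sin y_1=\ldots=\sin y_k=0$, so they are isolated. Consider the single input system
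$$\ddot y_i=h_i(y,\dot y)+\alpha_iu^{2(k-i)+1},\qquad\alpha_i\ne0,\quad i=1,\ldots,k,\quad u\in\R .$$
For $k=2$, $\alpha_2=1$ and small $\alpha_1>0$ this is the model considered in \cite{kss}.

The system is $0$-controllable. Indeed, a nonzero odd polynomial is unbounded in both directions, so the convex hull of the curve $(\alpha_1u^{2k-1},\ldots,\alpha_ku)$ is $\R^k$. Hence the convexified system can follow any smooth curve $y(t)$. By the relaxation theorem, the reachable set of the original system from any point is dense. The span of the differences of the fields $f(\cdot,c)$ contains all the fields $\partial/\partial\dot y_i$, and their brackets with $f(\cdot,0)$ give the remaining directions. By Krener's theorem for $-f$, the set of points which can be steered to the origin has nonempty interior. Every reachable set meets it.

Since $R\subset\{\dot y=0\}$, we have ${\rm codim}\,R\ge2$. Theorem~\ref{t1}\,(A) applies with $s=1$ and $u_1\equiv0$. Thus two steps are enough for any number of links. The pendulum swings freely for a time less than $\varepsilon$, and then one positional control, smooth outside the rest point $y=\dot y=0$, brings it to this point in finite time.

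\end{document}
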